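# Zero Duality Gap Implies Zero Lost Opportunity Cost: A Short Proof for Temporal Locational Marginal Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Tong showed that temporal locational marginal pricing (TLMP) leaves no lost opportunity cost (LOC) in a stochastic rolling-window dispatch of storage with convex bids, whatever the forecast errors. We prove this theorem with one chain of inequalities, obtained by inserting a unit's deviation into the operator's plan. The proof needs only that each window is cleared with no duality gap. It uses neither optimality conditions nor dual variables for the unit's self-scheduling problem. The same chain gives truthful bidding for price takers and bounds the total LOC by the sum of the gaps when these are nonzero. A separate exchange argument shows that uniform prices require uplifts if two units are marginal in the same interval, with different marginal bids, at a point in the support of the dispatch distribution.

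**Index Terms**—Energy storage, rolling-window dispatch, lost opportunity cost, incentive compatibility, duality gap.

## I. Introduction

We revisit the incentive properties of real-time prices for electric storage resources (ESRs). In a rolling-window market, the operator optimizes over several forecast scenarios, implements the first interval, and then solves again with new forecasts. Once all prices are known, a unit may find that another schedule would have earned more. The shortfall is its lost opportunity cost (LOC), which is compensated by an out-of-the-market uplift.

The main theorem of Chen and Tong [1, Theorem 2] states that this shortfall is zero in every realization under temporal locational marginal pricing (TLMP). Their proof has four steps. It writes the Karush–Kuhn–Tucker (KKT) conditions of each window, writes a second KKT system for the unit's ex post problem, constructs a solution of the second from the first, and relies on convexity to conclude optimality. Our purpose is to replace these steps with a direct comparison.

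### A. Summary of results and contributions

Theorems are numbered as in [1].

First, we prove the zero-LOC theorem in full (Theorem 2). We change one unit's power in one interval and evaluate the window's Lagrangian at the resulting point. If the change raised the unit's profit, the Lagrangian would fall below its own minimum. The only input is a zero duality gap in each window, which the KKT conditions used in [1] imply for convex bids. The second KKT system and its six families of multipliers disappear. The argument takes no derivatives and makes no further use of convexity.

Second, the same inequality shows that a price taker cannot gain from a false bid whose dispatch it is able to follow (Theorem 3). It also applies to inexact solutions and nonconvex bids, for which the total LOC is at most the sum of the windows' duality gaps (Corollary 1).

Third, we prove the companion result on uniform prices without any multipliers (Theorem 1). Here we make two hypotheses of [1] precise: the two marginal units must have different *marginal* bids at the dispatch, and that dispatch must lie in the support of its distribution. The proof in [1] uses both conditions. Different bid curves alone are not enough, as Sec. IV-B shows.

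### B. Related work

TLMP was developed for deterministic windows by Guo, Chen, and Tong [2] and extended to storage in [3]. These papers are the closest to ours. The observation that TLMP separates the Lagrangian into single-interval terms is theirs, as is the idea of reducing the ex post problem to single intervals. In [3, (7)] the separation is offered as intuition, and the formal proof proceeds through KKT conditions. The recent current-interval result for robust dispatch [4, Theorem 3] also matches two KKT systems, under convex differentiable costs. Our contribution to Theorem 2 is limited to showing that the separation and the value of the duality gap already give a complete proof.

Comparing Lagrangian values without convexity is classical; see Everett [5]. Corollary 1 is a rolling-window TLMP analogue of the relation between uplift and duality gap in Gribik, Hogan, and Pope [6]; see also [7].

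The obstruction to uniform pricing originates in [2]. For storage, it is proved in [1], [3] by KKT conditions and four charging/discharging cases. We use instead the standard fact that uniform payments cancel when output moves between units, which also underlies the LOC decomposition in [8, Proposition 1].

## II. Stochastic Rolling-Window Dispatch

This section restates the single-bus model of [1].

### A. The ESR model

There are $N$ units and $T$ intervals. In interval $t$, unit $i$ has discharging and charging powers $\mathbf g_{it}=(g^{\rm D}_{it},g^{\rm C}_{it})$ and state of charge (SOC) $E_{it}$. Its net bid-in cost is
$$c_{it}(\mathbf g_{it})=f^{\rm D}_{it}(g^{\rm D}_{it})-f^{\rm C}_{it}(g^{\rm C}_{it}).$$
We call the bids convex if every $c_{it}$ is convex.

Let $\mathcal B_i$ be the rectangle defined by the unit's power limits, and let $\xi^{\rm C}_i,\xi^{\rm D}_i\in(0,1]$ be its efficiencies. Its constraints are
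$$\mathbf g_{it}\in\mathcal B_i,\qquad \underline E_i\le E_{it}\le\bar E_i,\tag{1a}$$
$$E_{it}-E_{i(t-1)}-\xi^{\rm C}_ig^{\rm C}_{it}+g^{\rm D}_{it}/\xi^{\rm D}_i=0,\tag{1b}$$
$$-\underline r^{\rm X}_i\le g^{\rm X}_{it}-g^{\rm X}_{i(t-1)}\le\bar r^{\rm X}_i,\qquad {\rm X}\in\{{\rm C},{\rm D}\}.\tag{1c}$$
Generators and aggregators are special cases with no SOC limits. We write $\mathcal S_i$ for the set of power schedules that satisfy (1) for $t=1,\dots,T$, starting from the unit's initial power and SOC.

### B. The dispatch in one window

At time $t$, the operator knows the demand $d_t$. It also has $K$ forecast scenarios $(\hat d_{\tau k})$, with probabilities $\epsilon_k$, for the advisory intervals $t<\tau<t+W$. A plan $\mathbf z$ consists of the binding variables $(\mathbf g_{it},E_{it})$, shared by all scenarios, and the advisory variables $(\mathbf g_{i\tau k},E_{i\tau k})$. The operator minimizes
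$$\bar F_t(\mathbf z)=\sum_i c_{it}(\mathbf g_{it})+\sum_k\epsilon_k\sum_{\tau=t+1}^{t+W-1}\sum_i c_{i\tau}(\mathbf g_{i\tau k})\tag{2}$$
subject to (1) along each scenario and to the balance equations
$$d_t-\sum_i(g^{\rm D}_{it}-g^{\rm C}_{it})=0,\qquad \hat d_{\tau k}-\sum_i(g^{\rm D}_{i\tau k}-g^{\rm C}_{i\tau k})=0.\tag{3}$$
The variables of interval $t-1$ are fixed at their realized values, and the constraints of interval $t$ are imposed once.

Let $\mathbf z_t^*$ be the plan chosen. Only its binding part $(\mathbf g^*_{it},E^*_{it})$ is implemented. Since window $t$ enforces (1) in interval $t$, the realized schedule $\mathbf g_i^*=(\mathbf g^*_{i1},\dots,\mathbf g^*_{iT})$ belongs to $\mathcal S_i$.

### C. Shadow prices

Let $\mathcal Z_t$ be the set of plans that satisfy the bounds (1a) throughout the window. Form the Lagrangian $L_t$ by adding to $\bar F_t$ each remaining constraint function times the operator's multiplier for it. Equalities are signed as in (1b) and (3). Inequalities are written as $h\le0$ and have nonnegative multipliers. Because $\mathbf z_t^*$ is feasible,
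$$L_t(\mathbf z_t^*)\le\bar F_t(\mathbf z_t^*).\tag{4}$$

The *duality gap* is $\gamma_t=\bar F_t(\mathbf z_t^*)-\inf_{\mathcal Z_t}L_t\ge0$. Thus $\gamma_t=0$ means that
$$\bar F_t(\mathbf z_t^*)\le L_t(\mathbf z)\qquad\text{for all }\mathbf z\in\mathcal Z_t.\tag{5}$$

This holds for the optimal primal and dual solutions used in [1]. Indeed, with convex bids, a KKT point minimizes the full Lagrangian, and the minimum equals the primal cost [9, Sec. 5.5.3]. The full Lagrangian also contains terms for (1a). These are nonpositive on $\mathcal Z_t$, so omitting them preserves (5). Neither solution needs to be unique.

### D. Temporal locational marginal pricing

Let $\lambda_t$ and $\phi_{it}$ be the multipliers of the balance equation and of (1b) in the binding interval. Let $\mu^{\rm X}_{it}$ be the upper minus the lower ramping multiplier from $t-1$ to $t$. Define $\mu^{\rm X}_{i(t+1)k}$ likewise from $t$ to $t+1$ in scenario $k$, with value zero if there is no advisory interval. All these multipliers come from window $t$.

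The TLMP of [1, (6)–(7)] is
$$\pi^{\rm D}_{it}=\lambda_t-\phi_{it}/\xi^{\rm D}_i+\Delta^{\rm D}_{it},\qquad \pi^{\rm C}_{it}=\lambda_t-\xi^{\rm C}_i\phi_{it}-\Delta^{\rm C}_{it},\tag{6}$$
where $\Delta^{\rm X}_{it}=\sum_k\mu^{\rm X}_{i(t+1)k}-\mu^{\rm X}_{it}$. A unit operating at $\mathbf p=(p^{\rm D},p^{\rm C})$ in interval $t$ earns
$$u_{it}(\mathbf p)=\pi^{\rm D}_{it}p^{\rm D}-\pi^{\rm C}_{it}p^{\rm C}-c_{it}(\mathbf p).\tag{7}$$

The table lists every constraint through which $\mathbf g_{it}$ enters $L_t$.

| Constraint | Coefficient of $g^{\rm D}_{it}$ | Coefficient of $g^{\rm C}_{it}$ |
|---|---|---|
| Balance in $t$ | $-\lambda_t$ | $\lambda_t$ |
| SOC transition into $t$ | $\phi_{it}/\xi^{\rm D}_i$ | $-\xi^{\rm C}_i\phi_{it}$ |
| Ramp into $t$ | $\mu^{\rm D}_{it}$ | $\mu^{\rm C}_{it}$ |
| Ramps out of $t$ | $-\sum_k\mu^{\rm D}_{i(t+1)k}$ | $-\sum_k\mu^{\rm C}_{i(t+1)k}$ |
| Total | $-\pi^{\rm D}_{it}$ | $\pi^{\rm C}_{it}$ |

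Adding the cost $c_{it}$ from (2) gives the separation observed for deterministic windows in [2], [3]:
$$L_t(\mathbf z)=-\sum_i u_{it}(\mathbf g_{it})+\text{terms not involving }\mathbf g_{1t},\dots,\mathbf g_{Nt}.\tag{8}$$

## III. Incentive Compatibility

### A. Lost opportunity cost

For any realized prices, define $u_{it}$ by (7). The LOC of unit $i$ is its best ex post profit less its realized profit:
$${\rm LOC}_i=\sup_{\mathbf p_i\in\mathcal S_i}\ \sum_{t=1}^T\big[u_{it}(\mathbf p_{it})-u_{it}(\mathbf g^*_{it})\big].\tag{9}$$
It is nonnegative because $\mathbf g_i^*\in\mathcal S_i$. A pricing scheme is *compatible with dispatch-following incentives* if all LOCs vanish almost surely. It is *uniform* if $\pi^{\rm D}_{it}=\pi^{\rm C}_{it}=\pi_t$ for all $i$ and $t$.

### B. Dispatch-following incentives

Given a schedule, call unit $i$ *marginal in $t$* if the following hold for one mode ${\rm X}\in\{{\rm C},{\rm D}\}$:

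1. The power $g^{\rm X}_{it}$ is strictly within its limits.
2. The ramping constraints of that mode are strict into $t$ and, if $t<T$, out of $t$.
3. The SOC limits are strict in intervals $t,\dots,T$.

Its *marginal bid* is $m_i=(f^{\rm X}_{it})'(g^{\rm X}_{it})$, when this derivative exists.

**Theorem 1 (Uniform pricing).** *Let the bid curves be continuous. Suppose that, at some point in the support of the distribution of $(\mathbf g_1^*,\dots,\mathbf g_N^*)$, two units $i$ and $j$ are marginal in the same interval and have different marginal bids. Then there are $\kappa>0$ and an event of positive probability on which ${\rm LOC}_i+{\rm LOC}_j\ge\kappa$ for every uniform price sequence. Hence no uniform scheme is compatible with dispatch-following incentives.*

*Proof:* Appendix A.

The next statement is the main theorem.

**Theorem 2 (Zero LOC under TLMP).** *Fix any realization of demands and forecasts. Suppose that every window is cleared with zero duality gap, as it is by optimal primal and dual solutions with convex bids. Then, under TLMP,*
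$$u_{it}(\mathbf p)\le u_{it}(\mathbf g^*_{it})\qquad\text{for all } i,\ t,\ \text{and }\mathbf p\in\mathcal B_i,\tag{10}$$
*and ${\rm LOC}_i=0$ for every $i$.*

*Proof:* Appendix B.

Inequality (10) involves only window $t$ and covers every power within the unit's limits. Different windows therefore need not agree about the future, and forecast errors play no role.

**Corollary 1 (Inexact clearing).** *Allow arbitrary real-valued bid curves. In each window, take any feasible plan and any multipliers that are nonnegative on the inequalities. Under the prices (6),*
$$\sum_{i=1}^N{\rm LOC}_i\le\sum_{t=1}^T\gamma_t .$$

*Proof:* Appendix C.

### C. Truthful-bidding incentives

A bid $\boldsymbol\theta$ specifies a unit's cost curves and its power, ramping, and SOC limits. Let $\boldsymbol\theta^*$ be the true bid. As in [1], a *price taker* regards its prices as independent of its bid, so they stay at the values obtained under $\boldsymbol\theta^*$. Also as in [1], it considers only bids whose dispatch it can physically follow. Let $\Pi_i(\boldsymbol\theta)$ be its profit from the dispatch $\mathbf g^*_i(\boldsymbol\theta)$, evaluated at these fixed prices and its true costs.

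**Theorem 3 (Truthful bidding under TLMP).** *Fix any realization, and suppose that the windows are cleared with zero duality gap under $\boldsymbol\theta^*$. For a price taker, $\Pi_i(\boldsymbol\theta)\le\Pi_i(\boldsymbol\theta^*)$ for every bid $\boldsymbol\theta$ whose dispatch respects the unit's true power limits.*

*Proof:* Appendix D.

Like its counterpart in [1], this theorem makes no claim about a unit that anticipates its effect on its own prices.

## IV. Examples

### A. A forecast error

Take $T=W=2$ and $K=1$. Two generators have capacity 10 and marginal costs 1 and 2. The first has no ramping limit. The second has ramping limit 2 and initial output 1.

Let $d_1=5$, with a forecast of 13 for interval 2. The second generator must be ready to produce 3, so the two generators are dispatched at $(4,1)$ with TLMPs $(1,2)$. Suppose that $d_2$ and the next forecast both turn out to be 5. The dispatch in interval 2 is then $(5,0)$, with TLMPs $(1,1)$.

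All single-interval profits vanish identically except $u_{22}(p)=-p$, which is maximized at the dispatched value 0. Thus (10) holds. On the other hand, moving one unit of output to the first generator in interval 1 is feasible ex post and saves 1. Every uniform price therefore leaves a total LOC of at least 1.

### B. Different bid curves do not suffice in Theorem 1

Take $T=W=1$, demand $d$ uniform on $[1,2]$, and two units with ample capacity, ramping, and SOC limits. Give them discharging costs $g^2$ and $2g^2$ and charging benefits $-g$ and $-2g$. Neither charges, and they discharge $2d/3$ and $d/3$. Both are marginal and their curves differ. Yet both marginal bids equal $4d/3$, and this uniform price gives zero LOC.

The support hypothesis, by contrast, excludes no case covered by the argument in [1]. That argument asserts that the marginality conditions persist on an event of positive probability. Any such event contains a dispatch in the support, because the support has probability one.

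### C. The bound in Corollary 1 is attained

Take $T=W=1$, demand $1/2$, and one generator with cost $g$ on $[0,1]$ and no ramping limit. Set $\lambda_1=1+\eta$ with $\eta>0$, and set all other multipliers to zero. Both the LOC and the gap equal $\eta/2$.

## V. Conclusions

Under TLMP, a unit's gain from a deviation in one interval is exactly the decrease that the deviation causes in that window's Lagrangian. The gain is therefore at most the duality gap. When the gaps vanish, this gives zero LOC and truthful bidding for price takers, with no need to characterize the optimum of the ex post problem.

## VI. Appendix

### A. Proof of Theorem 1

Let $t$ be the interval in question, and label the units so that $m_i<m_j$. In interval $t$, raise the net injection of $i$ by $s>0$ and lower that of $j$ by $s$, each through its marginal mode. In either mode, the derivative of cost with respect to net injection is the marginal bid. The exchange thus saves $(m_j-m_i)s+o(s)$.

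The exchange affects only the two powers, their adjacent ramps, and the two SOCs from $t$ onward. The limits on all these quantities are strict. Fix $s$ so small that they remain strict and the saving is positive, and call the saving $2\kappa$.

By continuity, the given dispatch has a neighborhood $U$ in which the same exchange keeps these limits strict and saves at least $\kappa$. By the definition of support, the realized dispatch lies in $U$ with positive probability.

On this event, the modified schedules belong to $\mathcal S_i$ and $\mathcal S_j$. Their combined net injection is unchanged, and so is their combined payment under any uniform price. Their combined profit therefore rises by at least $\kappa$, and (9) gives ${\rm LOC}_i+{\rm LOC}_j\ge\kappa$. ∎

### B. Proof of Theorem 2

Fix $i$, $t$, and $\mathbf p\in\mathcal B_i$. Obtain $\mathbf z$ from $\mathbf z_t^*$ by replacing $\mathbf g^*_{it}$ with $\mathbf p$ and keeping every other coordinate, including the SOCs. The plan $\mathbf z$ need not be feasible, but it lies in $\mathcal Z_t$. By (5), (8), and (4), in that order,
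$$
\begin{aligned}
\bar F_t(\mathbf z_t^*)\le L_t(\mathbf z)&=L_t(\mathbf z_t^*)-\big[u_{it}(\mathbf p)-u_{it}(\mathbf g^*_{it})\big]\\
&\le\bar F_t(\mathbf z_t^*)-\big[u_{it}(\mathbf p)-u_{it}(\mathbf g^*_{it})\big].
\end{aligned}
$$
This proves (10). Every summand in (9) is therefore nonpositive, and all of them vanish at $\mathbf g_i^*\in\mathcal S_i$. Hence ${\rm LOC}_i=0$. ∎

### C. Proof of Corollary 1

Choose $\mathbf p_i\in\mathcal S_i$ for every $i$. Obtain $\mathbf z\in\mathcal Z_t$ from $\mathbf z_t^*$ by replacing each $\mathbf g^*_{it}$ with $\mathbf p_{it}$. The definition of $\gamma_t$, together with (8) and (4), gives
$$\bar F_t(\mathbf z_t^*)-\gamma_t\le L_t(\mathbf z)\le\bar F_t(\mathbf z_t^*)-\sum_i\big[u_{it}(\mathbf p_{it})-u_{it}(\mathbf g^*_{it})\big].$$
The last sum is thus at most $\gamma_t$. Add over $t$ and take the supremum over each $\mathbf p_i$. ∎

### D. Proof of Theorem 3

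Apply (10) to the market cleared under $\boldsymbol\theta^*$, in which $c_{it}$ and $\mathcal B_i$ are the true costs and power limits. Since $\mathbf g^*_{it}(\boldsymbol\theta)\in\mathcal B_i$ for all $t$,
$$\Pi_i(\boldsymbol\theta)=\sum_t u_{it}\big(\mathbf g^*_{it}(\boldsymbol\theta)\big)\le\sum_t u_{it}\big(\mathbf g^*_{it}(\boldsymbol\theta^*)\big)=\Pi_i(\boldsymbol\theta^*).\qquad ∎$$
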